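# Any three nodes suffice: random data augmentation on polyhedral graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualization-refinement node initialization (IRNI) strengthens a message passing neural network by marking a few random nodes. A cell selector decides where the marks may fall. On 3-connected planar graphs, four marks are known to give universality if the selector is designed for the purpose. We ask whether the selector is needed, and show that it is not. After individualizing any three nodes of such a graph, color refinement computes exactly the orbits of their stabilizer. Hence three arbitrary marks give universality, and every individualization-refinement tree has depth at most four, whatever the selector. A simple selector lowers these numbers to two and three. All four numbers are optimal. The result fails for 2-connected planar graphs and on every closed surface other than the sphere.

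## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than color refinement does (Xu et al., 2019; Morris et al., 2019). Random data augmentation removes this limit by making nodes artificially distinguishable (Murphy et al., 2019; Dasoulas et al., 2020; Sato et al., 2021; Abboud et al., 2021). Franks, Anders, Kloft and Schweitzer (2021) unified these methods as IRNI, which marks the first $d$ nodes on a random walk down an individualization-refinement (IR) tree.

Their general universality theorem uses $n-1$ marks, whereas their experiments use at most five. One of their results for small $d$ concerns *polyhedral* graphs, that is, 3-connected planar graphs. It states that $d=4$ suffices with a special cell selector, which steers three marks onto a common face (their Theorem 5).

This leaves open what happens with any other selector, including the one used in those experiments. It also says nothing about relational pooling (RP) and the colored local iterative procedure (CLIP), which do not steer their marks at all.

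**Our contributions.** We determine how much the cell selector matters on polyhedral graphs.

- We prove that an equitable partition of a polyhedral graph with three singleton cells, or with two adjacent ones, is either discrete or the orbit partition of a reflection (Theorem 6). Moreover, it determines the graph among all polyhedral graphs (Theorem 7).

- We deduce the following values (Theorem 8) and show that none can be lowered (Theorem 9).

| | Marks for universality | Depth of the IR tree |
|---|---|---|
| Best selector | 2 | 3 |
| Every selector | 3 | 4 |
| RP and CLIP | 3 | – |

- We show that both hypotheses are needed. On 2-connected planar graphs, changing the selector can raise the depth from 1 to $\Omega(n)$ (Theorem 10). On any other closed surface, there are 3-connected graphs on which every selector has depth $\Omega(n)$, and no fixed number of arbitrary marks suffices (Theorem 11).

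**Why symmetry is not the explanation.** It is easy to see that at most one nontrivial *automorphism* of a polyhedral graph fixes three given nodes. But color refinement also leaves nodes together that no automorphism relates, and Section 5 shows that this can happen after two individualizations. The content of Theorem 6 is that the third individualization removes all such coincidences.

## 2 Related Work

The closest result is due to Kiefer, Ponomarenko and Schweitzer (2019). Using the spring embedding of Tutte (1963), they show that individualizing three nodes *on a common face* makes color refinement discrete. They also show that, with listed exceptions, two *suitably chosen* nodes do so. The first result underlies the planar theorem of Franks et al. Our theorem places no condition on the three nodes.

Neuen (2020) treats three arbitrary nodes in 3-connected graphs without a $K_{3,h}$ minor. For planar graphs, his result says that a non-discrete equitable partition with three singletons has *some* cell of size two. We show that *every* non-singleton cell has size two. Our Lemma 2 uses his idea of lifting paths of cells to a minor. The final step of Lemma 4 follows the nondegeneracy argument for Tutte's embedding.

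Coste, Csikós and Viennot (2026) prove a dichotomy between discrete and mirror-symmetric blocks in rooted outerplanar graphs. For 2-connected outerplanar graphs, that dichotomy follows from Theorem 6 by adding a node adjacent to all others.

Stronger algorithms are well understood on planar graphs. Kiefer and Neuen (2022) studied the 2-dimensional Weisfeiler–Leman algorithm on them. García, Montealegre, Ríos-Wilson and Valenzuela (2026) proved that it identifies every planar graph and determines the node orbits of polyhedral graphs. That algorithm colors pairs of nodes, whereas we work with color refinement alone. Dimitrov et al. (2023) give a complete neural architecture for planar graphs, but it is not a plain MPNN.

On general graphs, IR trees can be exponentially large for a particular selector (Miyazaki, 1997) and even for all selectors (Neuen and Schweitzer, 2018). Theorem 10 uses a planar counterpart of the one-way gadgets found, for example, in Anders, Brachter and Schweitzer (2021).

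## 3 Background

### 3.1 Graphs and Partitions

Graphs are finite and simple, with $n$ nodes and edge set $E$. They may carry initial colors from a finite set. A partition of the nodes into *cells* is *equitable* if, for all cells $C$ and $D$, the nodes of $C$ all have the same number of neighbors in $D$. A node forming its own cell is a *singleton*. The partition is *discrete* if all nodes are singletons. We call it *anchored* if it has three singletons or two adjacent singletons.

The *quotient* $Q$ of an equitable partition is the simple graph on the cells in which distinct cells are adjacent if an edge joins them. In that case every node of either cell has a neighbor in the other. For a set $\mathcal A$ of cells, $V(\mathcal A)$ denotes their union.

### 3.2 Color Refinement and IRNI

For a tuple $\nu$ of marked nodes, $\mathrm{CR}(G,\nu)$ is the coarsest equitable refinement of the initial coloring in which each node of $\nu$ has its own color. Two marked graphs are *CR-equivalent* if color refinement does not distinguish them. This holds exactly when they have equitable partitions, respecting colors and marks, whose cells correspond with equal colors, marks, sizes and neighbor counts (Ramana et al., 1994).

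An MPNN gives equal outputs on CR-equivalent inputs. Conversely, on a finite set of inputs, an MPNN with a suitable readout can compute any function that is constant on CR-equivalence classes (Xu et al., 2019; Morris et al., 2019).

A *cell selector* picks, in an isomorphism-invariant way, a non-singleton cell of a non-discrete coloring. The *IR tree* has the empty tuple as its root. If $\mathrm{CR}(G,\nu)$ is discrete, then $\nu$ is a leaf. Otherwise its children are the tuples $(\nu,v)$ with $v$ in the selected cell (McKay and Piperno, 2014).

The method $d$-IRNI marks the first $d$ nodes of a random root-to-leaf walk, padding the tuple if the walk is shorter. With $d$ added dimensions, RP and CLIP mark $d$ distinct random nodes. On an uncolored regular graph, both choose this tuple uniformly.

A method is *universal* on a class if the following holds for all $n$, all $\epsilon,\delta>0$ and every isomorphism-invariant real function $f$ on the $n$-node members. Some MPNN, run once with random marks, is within $\epsilon$ of $f$ with probability at least $1-\delta$ on each of these graphs.

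### 3.3 Planar Graphs

We use Menger's theorem, the fact that planar graphs have no $K_{3,3}$ minor, and the following classical results.

- **Numbering** (Lempel, Even and Cederbaum, 1967). For every edge $st$ of a 2-connected graph there is an *$st$-numbering*. This is an order with $s$ first and $t$ last in which every other node has an earlier and a later neighbor.
- **Visibility** (Tamassia and Tollis, 1986; Rosenstiehl and Tarjan, 1986). Given an $st$-numbering of a planar graph, one can draw each node as a horizontal segment at the height of its number, and each edge as a vertical segment between its ends. No edge meets the segment of a third node, and no two edges overlap.
- **Faces** (Whitney, 1932). Isomorphisms of polyhedral graphs map faces to faces.
- **Realization** (Mani, 1971). Every polyhedral graph is the graph of a convex polytope in $\mathbb R^3$ whose isometries induce all its automorphisms. A *reflection* is an automorphism induced by the reflection in a plane.

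## 4 Individualization Refinement on Polyhedral Graphs

We first show that anchored partitions have only cells of size at most two. We then identify these partitions as reflections and draw the consequences for IRNI.

Throughout, $G$ is polyhedral and $\pi$ is an equitable partition of $G$ with quotient $Q$.

### 4.1 Lifting Paths

The first lemma holds for every equitable partition of every graph.

**Lemma 1.** *If a set $\mathcal A$ of cells is connected in the quotient and contains a singleton cell, then $V(\mathcal A)$ induces a connected graph.*

*Proof.* From any node, follow a path of cells in $\mathcal A$ to the singleton, moving at each step to a neighbor in the next cell. ∎

**Lemma 2.** *Suppose that $Q$ has three paths from a cell $X$ to three other cells that are singletons, and that the paths share only $X$. Then $|X|\le2$.*

*Proof.* Remove $X$ from the paths. By Lemma 1, their unions are three disjoint connected sets. Every node of $X$ has a neighbor in each of them, so $G$ has a $K_{3,|X|}$ minor. ∎

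### 4.2 Bands

Lemma 2 says nothing about a cell that two other cells separate from the singletons. We handle such cells by ordering their nodes from left to right.

A *band* is a set $\mathcal R$ of cells, connected in $Q$, together with two distinct cells $Y_1,Y_2\in\mathcal R$ of size at most two, such that:

- **(B1)** No cell of $\mathcal R$ other than $Y_1$ and $Y_2$ has a neighbor outside $\mathcal R$.
- **(B2)** The following graph $G^*$ is planar. Take $G[V(\mathcal R)]$, add two adjacent nodes $s,t$, and join $s$ to all of $Y_1$ and $t$ to all of $Y_2$.

The cells of $\mathcal R$, together with $\{s\}$ and $\{t\}$, form an equitable partition of $G^*$. Let $Q^*$ be its quotient.

**Lemma 3.** *The nodes of each cell of a band can be ordered so that the following hold.*

*(a) A cell $x_1<x_2<\cdots$ induces either no edges or the perfect matching $x_1x_2,\,x_3x_4,\ldots$.*

*(b) If $C,D\in\mathcal R$ are adjacent and $|C|\ge|D|$, then $k=|C|/|D|$ is an integer. The only neighbor in $D$ of the $i$-th node of $C$ is the $\lceil i/k\rceil$-th node.*

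*Proof.* We first show that $Q^*$ is 2-connected. Since $\mathcal R$ is connected, $Q^*$ has a cycle through $Y_1,\{s\},\{t\},Y_2$. Let $\mathcal B$ be the block containing this cycle.

Suppose that $Q^*-\mathcal B$ has a component $\mathcal D$. It has a single neighbor $Z$ in $\mathcal B$, and $Z\in\mathcal R$. By (B1), a component $U$ of $G[V(\mathcal D)]$ has all its neighbors in $Z$. They separate $U$ from $Y_1$ or from $Y_2$, so there are at least three of them.

The block $\mathcal B$ contains paths from $Z$ to $\{s\}$ and to $\{t\}$ that share only $Z$. By Lemma 1, these paths without $Z$ give two disjoint connected sets in $G^*$, each adjacent to every node of $Z$. Together with $U$ and three of its neighbors, they form a $K_{3,3}$ minor. This contradicts (B2), so $Q^*$ is 2-connected.

Take an $st$-numbering of $Q^*$, and number the nodes of $G^*$ cell by cell in this order. Every node other than $s,t$ has a neighbor in an earlier cell and one in a later cell. So this is an $st$-numbering of $G^*$, and we take its visibility drawing.

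A cell $C\in\mathcal R$ with numbers $i,\ldots,j$ occupies the horizontal strip between heights $i-\frac12$ and $j+\frac12$. For $x\in C$, let $\Gamma_x$ consist of the segment of $x$ and the parts, within this strip, of the edges from $x$ to other cells. The sets $\Gamma_x$ are connected and pairwise disjoint, and each meets both boundary lines of the strip. They are therefore ordered from left to right, in the same way along both lines. We give $C$ this order.

An edge inside $C$ stays in the strip and meets only the sets $\Gamma_x$ of its two ends. It therefore joins consecutive nodes. Thus $G[C]$ is a regular spanning subgraph of a path, which gives (a).

An edge between $C$ and $D$ is vertical, so it leaves one strip and enters the other at the same horizontal position. Hence there are no *crossing* edges $xy'$ and $x'y$ with $x<x'$ in $C$ and $y<y'$ in $D$.

If the first nodes of $C$ and $D$ both had two neighbors in the other cell, there would be such a crossing. So one of the two neighbor counts is 1. Since $|C|\ge|D|$, each node of $C$ has one neighbor in $D$, and each node of $D$ has $k$ neighbors in $C$. The resulting map $C\to D$ is monotone, which gives (b). ∎

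**Lemma 4.** *Every cell of a band has size at most two.*

*Proof.* Suppose that the largest size of a cell in $\mathcal R$ is $M\ge3$. Let $\mathcal K$ be a component of the subgraph of $Q$ induced by the cells of $\mathcal R$ of size $M$. It contains neither $Y_1$ nor $Y_2$. So all its neighboring cells lie in $\mathcal R$, and they are smaller than $M$.

Let $T_i$ be the set of $i$-th nodes of the cells in $\mathcal K$. By Lemma 3, each $T_i$ is connected, and no edge joins $T_1\cup T_2$ to a set $T_i$ with $i\ge3$.

If $C\in\mathcal K$ is adjacent to a smaller cell $D$, then $k\ge2$ in Lemma 3(b). So the first two nodes of $C$ have the same unique neighbor in $D$. Let $B$ be the set of neighbors of $T_1\cup T_2$ outside that set. It follows that $B$ avoids $V(\mathcal K)$, and that each node of $B$ is adjacent to both $T_1$ and $T_2$.

Let $U$ be the component of $G-(T_1\cup T_2\cup B)$ containing $T_3$. Its neighbors lie in $B$ and separate it from $T_1$, so there are at least three. Three of them form a $K_{3,3}$ minor with $T_1$, $T_2$ and $U$, a contradiction. ∎

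### 4.3 Anchored Partitions

**Lemma 5.** *If $\pi$ is anchored, then every cell has size at most two.*

*Proof.* Suppose first that $u$ and $v$ are adjacent singletons. Then the set of all cells is a band with $Y_1=\{u\}$ and $Y_2=\{v\}$, because $G^*$ only adds a path parallel to the edge $uv$. Lemma 4 applies.

Now suppose that there are three singletons and a cell $X$ with $|X|\ge3$. We construct a band containing $X$, contradicting Lemma 4.

Call a set of non-singleton cells a *pocket* if it is connected in $Q$ and has at most two neighboring cells. Every cell of size at least three lies in a pocket. Indeed, by Lemma 2 and Menger's theorem, at most two other cells meet all paths from it to the singleton cells. Its component after deleting these is a pocket. Let $\mathcal P$ be an inclusion-maximal pocket containing $X$.

*Step 1: the neighbors of $\mathcal P$ are small.* Suppose that a neighboring cell $Y$ has size at least three, and let $\mathcal P'$ be a pocket containing $Y$.

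If a neighbor of $\mathcal P'$ lies in $\mathcal P$, then each of the two pockets contributes at most one neighbor to $\mathcal P\cup\mathcal P'$. This union is then a larger pocket. Otherwise the connected set $\mathcal P\cup\{Y\}$ meets $\mathcal P'$ and avoids its neighbors, so it lies in $\mathcal P'$. Both cases contradict maximality.

Let $W$ be the union of the cells neighboring $\mathcal P$. It contains at most two singletons, so it separates $V(\mathcal P)$ from a third. Hence $|W|\ge3$. There are thus exactly two neighboring cells $Y_1,Y_2$, and we may assume $|Y_1|\le|Y_2|=2$.

*Step 2: the other singletons lie together.* Let $\mathcal O$ be a component of $Q-\mathcal P-Y_1-Y_2$ that contains a singleton, and put $O=V(\mathcal O)$. By Lemma 1, $O$ is connected. Its neighbors form a union of cells inside $W$ with at least three nodes, so they are all of $W$.

Any component of $G[V(\mathcal P)]$ also has three neighbors in $W$. A second choice of $\mathcal O$ would therefore give a $K_{3,3}$ minor. So $O$ contains every singleton outside $W$.

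*Step 3: $\mathcal P\cup\{Y_1,Y_2\}$ is a band.* Only (B2) needs proof. If $|Y_1|=1$, contract $O$ to a node $t$ and subdivide the edge from $t$ to $Y_1$ by a node $s$. The resulting planar graph contains $G^*$.

If $|Y_1|=2$, we claim that $Q-\mathcal P$ has two disjoint paths from $\{Y_1,Y_2\}$ to singleton cells. Otherwise, by Menger's theorem, one cell $Z\notin\mathcal P$ meets all such paths. The component of $Q-Z$ containing $\mathcal P$ then has no singleton and contains $Y_1$ or $Y_2$. It is a larger pocket, a contradiction.

Remove the first cells $Y_1,Y_2$ from the two paths. By Step 2 and Lemma 1, what remains gives disjoint connected sets $A_1,A_2\subseteq O$, and every node of $Y_i$ has a neighbor in $A_i$. Enlarge these sets inside the connected set $O$ until they are adjacent, and contract them to $s$ and $t$. This exhibits $G^*$ as a minor of $G$. ∎

**Theorem 6.** *An anchored equitable partition of a polyhedral graph is either discrete or the orbit partition of a reflection. In the second case, every strictly finer equitable partition is discrete.*

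*In particular, if $\nu$ contains three distinct nodes, then $\mathrm{CR}(G,\nu)$ is the orbit partition of the automorphisms that fix $\nu$ and preserve the initial colors.*

*Proof.* By Lemma 5, all cells have size at most two. Let $\sigma$ exchange the two nodes of every cell of size two. Two such cells are joined by no edges, a perfect matching or all four edges. A singleton is adjacent to both or neither of the nodes of such a cell. Hence $\sigma$ is an automorphism, and its orbits are the cells.

In Mani's realization, $\sigma$ fixes three points that are not collinear. These are either three singletons, or two adjacent singletons and the centroid of the polytope. So $\sigma$ is the identity or the reflection in the plane through these points.

A finer equitable partition has the same three fixed points, so it is discrete or belongs to the same reflection. For the last claim, note that color refinement never splits an orbit, and that $\sigma$ preserves the colors and marks. ∎

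**Theorem 7.** *Let $G$ and $G'$ be polyhedral, and let $(G,\nu)$ and $(G',\nu')$ be CR-equivalent. If $\mathrm{CR}(G,\nu)$ is anchored, then the two marked graphs are isomorphic.*

*Proof.* The refined partition of $G'$ has the same cell sizes and neighbor counts, so it is anchored too. If both partitions are discrete, the claim is immediate.

Otherwise consider the reflection of Theorem 6. The singletons lie on its plane, and each other cell $C$ has nodes $C^+$ and $C^-$ on the two sides. An edge crossing the plane shares an interior point with its mirror image, so it equals that image. It therefore joins $C^+$ to $C^-$ for some $C$.

Consequently, adjacent cells $C\ne D$ of size two are joined by exactly the edges $C^+D^+$ and $C^-D^-$. All remaining adjacencies are determined by the neighbor counts. The same description holds in $G'$, so matching cells and signs gives an isomorphism. ∎

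### 4.4 Consequences for IRNI

We define the *neighbor selector* as follows. If there is no singleton, it takes the first cell. Otherwise it takes a smallest non-singleton cell adjacent to a singleton, breaking ties by color. Such a cell exists in every non-discrete equitable coloring of a connected graph that has a singleton.

**Theorem 8.** *The following hold on polyhedral graphs.*

1. *Every method that marks three distinct nodes is universal. So are 3-IRNI with any selector, and RP and CLIP with three dimensions.*
2. *For every selector, the IR tree has depth at most 4 and at most $2n^3$ leaves.*
3. *With the neighbor selector, 2-IRNI is universal, and the IR tree has depth at most 3 and at most $4|E|$ leaves.*

*In both universality statements, the target function is computed exactly for every outcome of the random choices.*

*Proof.* Three distinct marks give an anchored partition. So do two steps of the neighbor selector, and so does a walk that has already reached a leaf. By Theorem 7, the value $f(G)$ is then constant on the CR-equivalence classes of the marked graphs that occur. For fixed $n$ there are finitely many of these, so an MPNN computes $f$ on all of them.

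By Theorem 6, a tuple whose partition is anchored either is a leaf or has exactly two children, both leaves. This gives the depth bounds and the bound $2n^3$.

For the bound $4|E|$, let $v$ be the first individualized node. If $\mathrm{CR}(G,v)$ is anchored, at most two leaves lie below $v$. Otherwise the neighbors of $v$ form non-singleton cells, so the selected cell has at most $\deg v$ nodes. In both cases at most $2\deg v$ leaves lie below $v$. Summing over $v$ completes the proof. ∎

## 5 Lower Bounds

### 5.1 The Constants

The *smallest-cell selector* takes the first smallest non-singleton cell.

**Theorem 9.** *The following hold on uncolored polyhedral graphs.*

1. *1-IRNI is not universal for any selector.*
2. *2-IRNI with the smallest-cell selector is not universal, and neither are RP and CLIP with two dimensions.*
3. *Every selector has depth 3 on some graph. The smallest-cell selector has depth 4 on some graph.*

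*Proof.* We use three 4-regular planar graphs.

*The graph $H$.* Draw a cycle $c_1\ldots c_{12}$. Inside it, join
$$x_0\text{ to }c_1,c_6,c_7,c_{12},\qquad x_1\text{ to }c_2,\ldots,c_5,\qquad x_2\text{ to }c_8,\ldots,c_{11}.$$
Outside it, join $p_i$ to $c_{3i-2},c_{3i-1},c_{3i}$ for $i=1,\ldots,4$, and join a node $r$ to all $p_i$.

The graph $H$ is 3-connected. If we delete two cycle nodes, the other cycle nodes remain connected through $r$. If we delete two nodes of which at most one is on the cycle, they remain connected along the cycle. In both cases each remaining $x_i$ and $p_i$ keeps a neighbor on the cycle, and $r$ keeps a neighbor $p_i$.

*The graphs $H_0$ and $H_1$.* Replace $r$ by a *cap* consisting of $r$, a cycle $b_1a_1b_2a_2b_3a_3b_4a_4$, the four edges $ra_i$, and the chords $a_1a_2$ and $a_3a_4$. Attach the cap by the edges $b_ip_i$. Finally, add $b_1b_2$ and $b_3b_4$ to obtain $H_0$, or add $b_2b_3$ and $b_4b_1$ to obtain $H_1$. These last chords are drawn on the side of the 8-cycle facing the $p_i$.

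Contracting the cap gives $H$. Contracting the rest gives the polyhedral graph of the tetragonal trapezohedron, with extra chords. Both parts are therefore 2-connected, and four disjoint edges join them. Deleting one node from each part leaves the graph connected. If two nodes are deleted from the same part, contract the other part to see that it stays connected. So $H_0$ and $H_1$ are polyhedral.

Each has four hexagonal faces. Two are $x_0c_1c_2x_1c_5c_6$ and $x_0c_7c_8x_2c_{11}c_{12}$. The others are $b_ip_ic_{3i}c_{3i+1}p_{i+1}b_{i+1}$, with indices taken cyclically, for the two chords $b_ib_{i+1}$. In $H_0$, only $x_0$ lies on two hexagons. In $H_1$, so do $c_1,c_6,c_7,c_{12}$. By Whitney's theorem, the graphs are not isomorphic.

*Claims 1 and 2.* In both graphs, the distance partition from $r$ is
$$\{r\},\quad\{a_i\},\quad\{b_i\},\quad\{p_i\},\quad\{c_i\},\quad\{x_0,x_1,x_2\}.$$
It is equitable with the same counts, so it is the result of color refinement from $r$. It remains equitable, again with the same counts, when the last two cells are split into
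$$\{c_1,c_6,c_7,c_{12}\},\quad\{c_2,c_5,c_8,c_{11}\},\quad\{c_3,c_4,c_9,c_{10}\},\quad\{x_0\},\quad\{x_1,x_2\}.$$
So $H_0$ and $H_1$ are CR-equivalent when marked by $r$, and also when marked by $(r,x_0)$.

The graphs are regular, so every selector marks $r$ first with positive probability. The smallest-cell selector, RP and CLIP all mark $(r,x_0)$ with positive probability. On these markings an MPNN errs by at least $\frac12$ on one of the two graphs when approximating the indicator of $H_0$. The probabilities do not depend on the MPNN, so universality fails.

*Claim 3.* Every selector has depth 3 on $K_4$. The two partitions above, without the cells $\{a_i\}$ and $\{b_i\}$, are also equitable in $H$. After $r$, the smallest-cell selector therefore takes $\{x_0,x_1,x_2\}$. After $(r,x_0)$, it takes $\{x_1,x_2\}$. The map $c_i\mapsto c_{7-i}$, with indices modulo 12, extends to an automorphism fixing $r,x_0,x_1$. So a fourth step is needed. ∎

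### 5.2 Lower Connectivity

**Theorem 10.** *For every $k\ge1$ there is a colored 2-connected planar graph with $23k+2$ nodes on which one selector has depth 1 and another has depth $k+1$.*

*Proof.* A *gadget* has five concentric layers: a pair $\{y,y'\}$, a cycle $c_1\ldots c_{12}$, three nodes $z_0,z_1,z_2$, a cycle $e_1\ldots e_6$, and a pair $\{w,w'\}$. The layers are joined as follows.

| Node | Neighbors |
|---|---|
| $y$ | $c_{10},c_{11},c_{12},c_1,c_2,c_3$ |
| $y'$ | $c_4,\ldots,c_9$ |
| $z_0$ | $c_{11},c_{12},c_1,c_2,\ e_6,e_1$ |
| $z_1$ | $c_3,\ldots,c_6,\ e_2,e_3$ |
| $z_2$ | $c_7,\ldots,c_{10},\ e_4,e_5$ |
| $w$ | $e_1,e_2,e_3$ |
| $w'$ | $e_4,e_5,e_6$ |

The gadget is 2-connected and can be drawn on a cylinder with one pair on each boundary. Chain $k$ gadgets, identifying the last pair of each with the first pair of the next. Call the pairs $R_0,\ldots,R_k$, so that gadget $j$ lies between $R_{j-1}$ and $R_j$. Give each layer its own color. This coloring is equitable.

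Suppose that $w$ and $w'$ are singletons. Then $z_0,z_1,z_2$ have respectively 1, 2 and 0 common neighbors with $w$, so they become singletons. Each cycle is then cut into three differently colored arcs and becomes discrete, which separates $y$ from $y'$. Thus one individualization in $R_k$ makes the whole graph discrete.

In the other direction, the map $c_i\mapsto c_{13-i}$, $e_i\mapsto e_{7-i}$ extends to an automorphism of the gadget that fixes $y$ and $y'$ but exchanges $w$ and $w'$. Take the partition that is discrete on gadgets $1,\ldots,j-1$, consists of the orbits of this automorphism on gadget $j$, and consists of the layers afterwards. It is equitable. So $R_j$ remains a cell after $R_0,\ldots,R_{j-1}$ have been split. The selector that takes the first unsplit pair therefore needs $k+1$ steps. ∎

### 5.3 Other Surfaces

**Theorem 11.** *Let $\Sigma$ be a closed surface other than the sphere, and let $k\ge3$.*

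1. *Some 3-connected graph with $3k+1$ nodes embeds in $\Sigma$ and has depth at least $k$ for every selector.*
2. *Two non-isomorphic 3-connected graphs embed in $\Sigma$ and are CR-equivalent with $k$ suitably placed marks.*

*Proof.* It suffices to embed the graphs in both the torus and the projective plane.

For the first claim, take nodes $b_i,x_i,x_i'$ for $i\in\mathbb Z_k$, and join $x_i$ and $x_i'$ to $b_i$ and $b_{i+1}$. This necklace is 2-connected. Adding a node $a$ adjacent to all others makes it 3-connected.

Draw the necklace along the horizontal midline of a square. Put $b_0$ at the midpoints of the left and right sides, and $a$ at the midpoints of the top and bottom sides. The standard identifications of the sides give embeddings in both surfaces. Each transposition $(x_i\;x_i')$ is an automorphism, so every leaf contains a node from each of these $k$ pairs.

For the second claim, join a node $z$ to $s_1,s_2,s_3$, and join $s_i$ to $u_i$ and $u_{i+3}$. Add either the cycle $u_1\ldots u_6$ or the two triangles $u_1u_2u_3$ and $u_4u_5u_6$. The results are the Petersen graph and $K_{3,3}$ with two nodes replaced by triangles. Both are cubic and 3-connected, and both embed in the two surfaces.

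Replacing a node by a triangle preserves these properties. Replace $z$, and continue to replace new nodes in the same way in both graphs until there are at least $k$ new nodes. Mark $k$ of them. The partition with cells $\{u_i,u_{i+3}\}$ and singletons elsewhere is equitable in both graphs, with the same counts. But the second graph has two more triangles than the first. ∎

## 6 Discussion

On polyhedral graphs, the choice of selector is worth exactly one mark. In particular, RP and CLIP become universal with three dimensions, although neither refines between marks. The guarantee concerns a single run, so it does not rely on ensembling. It is a statement about expressivity within the class, and it makes no claim about training.

The same bounds apply to isomorphism solvers. An IR solver that uses color refinement has a search tree of polynomial size on polyhedral graphs, with any selector and without pruning. Theorem 10 shows that this fails once 2-cuts are allowed, since the second selector there produces $2^{k+1}$ leaves.

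The necklace of Theorem 11 is embedded so that non-contractible curves meet it in only two nodes. We do not know whether the depth is bounded in terms of the genus, for every selector, when such curves are excluded.

## 7 Conclusion

On a polyhedral graph, three arbitrary individualizations leave at most a reflection, and color refinement then determines the graph within the class. This gives the optimal number of marks and the optimal depth of the IR tree, both for the best cell selector and for an arbitrary one.
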